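\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the extension of $p$-cyclically monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $p$-cyclically monotone operator need not have a maximal monotone extension that is again $p$-cyclically monotone. We study how much cyclical monotonicity an extension can keep. Suppose that an operator on a subset of $\R^d$ is Lipschitz and strongly $p$-cyclically monotone, with a fixed bound $\kappa>1$ on the ratio of the two constants. We prove that it has a maximal monotone extension which is $q$-cyclically monotone, with $q$ of order $\log(2+p/d)$. For $d\geq3$ this order is optimal, uniformly in $p$ and $d$. The bound on the ratio cannot be dropped, even in the plane. The extension comes from a theorem on all $p$-cyclically monotone operators with $p>d$: the reflected resolvent has a Lipschitz extension whose derivative stays within $O(1/\log(p/d))$ of the symmetric contractions.
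\end{abstract}

\section{Introduction}
Let $X=\R^d$, with the Euclidean inner product and norm. A multivalued operator $T:X\rightrightarrows X$ is identified with its graph, which is assumed to be non-empty. For $p\in\N$, a \emph{$p$-cycle} in $T$ is a family $\{(x_i,x_i^*)\}_{i=0}^p\subset T$, with repetitions allowed and indices taken modulo $p+1$. The operator is \emph{$p$-cyclically monotone} if the \emph{cyclic sum}
\[
\sum_{i=0}^p\inner{x_{i+1}-x_i}{x_i^*}
\]
of each $p$-cycle is non-positive. This is the indexing of~\cite{BuCo}, in which $p=1$ means monotone. The operator is \emph{cyclically monotone} if the condition holds for every $p$. A \emph{$q$-extension} of $T$ is an operator that contains $T$ and is both maximal monotone and $q$-cyclically monotone.

The two ends of this scale are classical. Every monotone operator has a $1$-extension, whose resolvent is defined everywhere by Minty's theorem~\cite{Minty}. By Rockafellar's theorem~\cite{Rock}, every cyclically monotone operator is contained in a subdifferential, which is a $q$-extension for all $q$.

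In between, the corresponding statement is false. Bartz, Bauschke, Borwein, Reich and Wang~\cite{BBBRW} found a maximal $2$-cyclically monotone operator that is not maximal monotone, and hence has no $2$-extension. Bauschke and Wang~\cite{BW08} gave an explicit one. Bueno and Cotrina~\cite{BuCo} turned that construction into a procedure and obtained further examples, with $p=2$ and $p=3$.

On the positive side, there are theorems of Debrunner--Flor type, due to Voisei~\cite{Voisei}, Bauschke and Wang~\cite{BW07}, and Bo\c t and Csetnek~\cite{BoCs}. They add a single point to the operator, under an extra hypothesis which in~\cite{BW07,BoCs} concerns the conjugate of a Fitzpatrick function. They do not provide a maximal monotone extension.

Our aim is to find out how much cyclical monotonicity has to be given up in order to recover maximal monotonicity. Given $\kappa>1$, we call $T$ \emph{$(p,\kappa)$-regular} if, for some $\mu>0$, the operator $T-\mu I$ is $p$-cyclically monotone and $T$ is single-valued and $\kappa\mu$-Lipschitz on its domain. The domain is an arbitrary set.

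\begin{theorem}\label{thm:main}
Let $p,q,d\in\N$ and $\kappa>1$. The following hold, with an absolute constant $C$.
\begin{enumerate}
\item Every $(p,\kappa)$-regular operator in $\R^d$ has a $q$-extension, provided that
\[
q\leq\frac{1}{1020\,\kappa}\log\frac pd .
\]
\item If $d\geq 3$, there is a finite $(p,\kappa)$-regular operator in $\R^d$ with no $q$-extension, provided that
\[
q> \frac{C\kappa}{\kappa-1}\log\Big(2+\frac pd\Big).
\]
\end{enumerate}
\end{theorem}

Fix $\kappa$ and let $d\geq3$. Since a $1$-extension always exists, the best order $q$ that can be guaranteed is comparable to $\log(2+p/d)$, uniformly in $p$ and $d$. Equivalently, for large $q$, the least $p$ that guarantees a $q$-extension is $d\,e^{\Theta(q)}$. Thus the loss is exponential in the order and linear in the dimension.

Some dependence on $\kappa$ is necessary, already in the plane (Proposition~\ref{pro:plane}). We do not determine the optimal dependence on $\kappa$, nor the optimal order for $d=2$. Item~1 is deduced from Theorem~\ref{thm:resolvent}, which needs no regularity and so applies to all maximal $p$-cyclically monotone operators with $p>d$.

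Several of our tools are borrowed from the theory of Lipschitz extension. The extension is of Whitney type~\cite{Wh34}, with weights obtained by averaging over balls as in Johnson, Lindenstrauss and Schechtman~\cite{JLS}; see also~\cite{LN}. Spreading a transition over many scales, so as to lose little in the Lipschitz constant, is also a known device~\cite{DF}. Like several examples in~\cite{BuCo}, the operator behind item~2 lives on polygonal lines. These lines are snowflakes in the sense of Assouad~\cite{Assouad}, and they carry a potential modelled on Whitney's critical arc~\cite{Wh35}. They are arranged along an expander graph. Expanders obstruct a different extension problem in~\cite{NR}.

Section~2 contains the lemmas on reflected resolvents. In Section~3 we construct the extension and prove item~1. Section~4 contains the examples, and the proof of item~2. Throughout, the letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change from line to line.

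\section{Technical Results}
The \emph{reflected resolvent} of $T$ is the operator
\[
R_T=\{(x+x^*,x-x^*)\::\:(x,x^*)\in T\}.
\]
Every operator is the reflected resolvent of exactly one operator. We use the following standard facts; see~\cite{Minty,BaCo}. The operator $T$ is monotone if, and only if, $R_T$ is a nonexpansive map on its domain. It is maximal monotone if, and only if, this domain is moreover all of $X$. For a convex function $f:X\to\R$, the map $R_{\partial f}=2\prox_f-I$ is nonexpansive and is a gradient.

For a cycle $\{(y_i,w_i)\}_i$ we write
\[
E(y)=\sum_i|y_{i+1}-y_i|^2,\qquad
\omega(y,w)=\sum_i\Big\langle y_{i+1}-y_i,\frac{w_i+w_{i+1}}2\Big\rangle .
\]
We call $E(y)$ the \emph{energy} of the closed polygon with vertices $y_i$.

\begin{lemma}\label{lem:cayley}
An operator $T$ is $p$-cyclically monotone if, and only if, every $p$-cycle in $R_T$ satisfies
\begin{equation}\label{eq:cayley}
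4|\omega(y,w)|+E(w)\leq E(y).
\end{equation}
\end{lemma}
\begin{proof}
Put $x_i=(y_i+w_i)/2$ and $x_i^*=(y_i-w_i)/2$. We have $\sum_i\inner{y_{i+1}-y_i}{y_i}=-E(y)/2$, the same identity for $w$, and
$\sum_i\inner{w_{i+1}-w_i}{y_i}=-\sum_i\inner{y_{i+1}-y_i}{w_{i+1}}$. Therefore
\begin{equation}\label{eq:identity}
8\sum_i\inner{x_{i+1}-x_i}{x_i^*}=E(w)-E(y)-4\omega(y,w).
\end{equation}
Reversing the cycle changes the sign of $\omega$ and preserves both energies.
\end{proof}

\begin{remark}\label{rem:compact}
Consider a sequence of maximal monotone, $q$-cyclically monotone operators whose reflected resolvents are bounded at some point. By the Arzel\`a--Ascoli theorem, a subsequence of these maps converges locally uniformly. By~\eqref{eq:cayley}, the limit is the reflected resolvent of an operator of the same kind.
\end{remark}

\begin{lemma}\label{lem:regular}
Let $T$ be an operator and let $0<\mu,\beta<1$.
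\begin{enumerate}
\item If $T$ is $1$-Lipschitz and $T-\mu I$ is $p$-cyclically monotone, then $R_T=\sqrt{1-\mu}\,R_{T'}$ for some $p$-cyclically monotone operator $T'$.
\item If $R_T$ is $\beta$-Lipschitz and its $p$-cycles satisfy $4|\omega(y,w)|+E(w)\leq\beta E(y)$, then $T$ is $(p,\kappa)$-regular for every $\kappa\geq(1-\beta)^{-5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $T-\mu I$ is $p$-cyclically monotone exactly when each $p$-cycle in $T$ has cyclic sum at most $-\mu E(x)/2$.

In item~1 we have $E(y)\leq4E(x)$, so~\eqref{eq:identity} gives $4|\omega(y,w)|+E(w)\leq\theta^2E(y)$, where $\theta=\sqrt{1-\mu}$. As $\theta\leq1$, the cycle $\{(y_i,w_i/\theta)\}_i$ satisfies~\eqref{eq:cayley}.

In item~2, the differences between two points of $T$ satisfy
\[
|\Delta x|\geq\tfrac{1-\beta}2|\Delta y|,\qquad \max\{|\Delta x|,|\Delta x^*|\}\leq\tfrac{1+\beta}2|\Delta y|.
\]
Hence $T$ is Lipschitz with constant $L=(1+\beta)/(1-\beta)$. By~\eqref{eq:identity}, its cyclic sums are at most $-(1-\beta)E(y)/8\leq-\mu' E(x)/2$, where $\mu'=(1-\beta)/(1+\beta)^2$. Finally, $L/\mu'\leq(1-\beta)^{-5}$.
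\end{proof}

On a bounded set, $R_T$ is close to a gradient. To prove this we use Rockafellar's antiderivative~\cite{Rock} with a penalty for each step, followed by an estimate of Br\o ndsted--Rockafellar type~\cite{BrRo}.

\begin{lemma}\label{lem:local}
Let $T$ be $p$-cyclically monotone and let $B\subset\dom(R_T)$ be non-empty and bounded. There is a nonexpansive gradient map $G_B:X\to X$ such that
\[
|G_B(y)-R_T(y)|\leq\frac{2\diam B}{\sqrt p},\qquad\forall\,y\in B.
\]
\end{lemma}
\begin{proof}
Let $D=\diam B$, $\eps=D^2/p$ and $T_B=\{(x,x^*)\in T:x+x^*\in B\}$. After translating the graph, we may assume that $(0,0)\in T_B$. By monotonicity, $|x|^2+|x^*|^2\leq|x+x^*|^2\leq D^2$ on $T_B$.

Take $(x_1,x_1^*),\dots,(x_m,x_m^*)\in T_B$ and a point $x_{m+1}$ with $|x_{m+1}|\leq D$. If $m\leq p$, the cycle formed by $(0,0)$ and these $m$ pairs gives
\[
\sum_{i=1}^m\inner{x_{i+1}-x_i}{x_i^*}\leq\inner{x_{m+1}}{x_m^*}\leq D^2.
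\]
For arbitrary $m$, we cut the sum into blocks of at most $p$ terms and obtain the bound $\lceil m/p\rceil D^2\leq m\eps+D^2$. Define
\[
f(x)=\sup\Big\{\sum_{i=1}^m\inner{x_{i+1}-x_i}{x_i^*}-m\eps\::\:m\geq1,\ \{(x_i,x_i^*)\}_{i=1}^m\subset T_B,\ x_{m+1}=x\Big\}.
\]
This is a supremum of $D$-Lipschitz affine functions, and $f(0)\leq D^2$. So $f$ is finite and convex.

Let $(a,a^*)\in T_B$ and $b=\prox_f(a+a^*)$. Appending $(a,a^*)$ to the chains that define $f(a)$ gives the first inequality below, and $a+a^*-b\in\partial f(b)$ gives the second:
\[
f(b)\geq f(a)+\inner{b-a}{a^*}-\eps,\qquad f(a)\geq f(b)+\inner{a-b}{a+a^*-b}.
\]
Adding them, we get $|a-b|^2\leq\eps$. The map $G_B=2\prox_f-I$ satisfies $G_B(a+a^*)-R_T(a+a^*)=2(b-a)$, and the lemma follows.
\end{proof}

A \emph{symmetric contraction} is a symmetric matrix of operator norm at most one. We say that a Lipschitz map $R:X\to X$ is an \emph{$\eta$-gradient} if, for almost every $y$, the derivative $DR(y)$ is within distance $\eta$, in operator norm, of a symmetric contraction. The intermediate point used in the next proof is familiar from the $C^{1,1}$ extension theory of Wells~\cite{Wells} and Le Gruyer~\cite{LeG}.

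\begin{lemma}\label{lem:almost}
Let $R$ be an $\eta$-gradient and let $\theta>0$ satisfy $\theta\big(1+(2q+3)\eta\big)\leq1$. Then $\theta R$ is the reflected resolvent of a maximal monotone, $q$-cyclically monotone operator.
\end{lemma}
\begin{proof}
The map $F=\theta R$ is Lipschitz with constant $L=\theta(1+\eta)\leq1$, which gives maximal monotonicity. Moreover, $\|DF-DF^\top\|\leq2\theta\eta$ almost everywhere.

Let $P$ be a closed polygon of length $\ell$. The cone over $P$ from one of its vertices has area at most $\frac12\int_0^\ell\min\{s,\ell-s\}\,ds=\ell^2/8$. Stokes' theorem, applied to mollifications of $F$, yields
\begin{equation}\label{eq:stokes}
\Big|\oint_P\inner{F(y)}{dy}\Big|\leq\frac{\theta\eta\,\ell^2}{4}.
\end{equation}

Take $y_0,\dots,y_q\in X$ and put $w_i=F(y_i)$. Let $P$ go from each $y_i$ to $y_{i+1}$ through the point
\[
z_i=\tfrac12(y_i+y_{i+1})+\tfrac12(w_{i+1}-w_i).
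\]
The integral of $F$ along these two sides is at most
\[
\inner{w_i}{z_i-y_i}+\inner{w_{i+1}}{y_{i+1}-z_i}+\tfrac L2\big(|z_i-y_i|^2+|y_{i+1}-z_i|^2\big).
\]
The polygon $P$ has $2(q+1)$ sides and energy $(E(y)+E(w))/2\leq E(y)$. Thus $\ell^2\leq2(q+1)E(y)$, and summing over $i$ gives
\[
4\oint_P\inner{F(y)}{dy}\leq4\omega(y,w)-2E(w)+L\big(E(y)+E(w)\big).
\]
Using $L\leq1$ and~\eqref{eq:stokes}, we conclude that
\[
E(w)-4\omega(y,w)\leq\big(L+2(q+1)\theta\eta\big)E(y)\leq E(y).
\]
By~\eqref{eq:identity}, the corresponding cyclic sum is non-positive.
\end{proof}

\section{The extension}
We extend $R_T$ by averaging the maps $G_B$. At distance $r$ from the domain, we use sets $B$ of size $\rho$ between $\sqrt d\,r$ and $\sqrt p\,r$. The upper limit keeps the error in Lemma~\ref{lem:local} of order $r$. The lower limit makes the weights vary slowly. There are about $\log(p/d)$ scales between the two limits, and averaging over all of them gains this factor.

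\begin{theorem}\label{thm:resolvent}
Let $T$ be any $p$-cyclically monotone operator in $\R^d$, with $p>d$. Then $R_T$ extends to an $\eta$-gradient, where $\eta=102/\log(p/d)$.

More generally, $d$ may be replaced, in both the hypothesis $p>d$ and the value of $\eta$, by any $k\in\N$ for which there is a nonexpansive map $\Psi:X\to\R^k$ with
\[
|\Psi(a)-\Psi(b)|\geq\tfrac12|a-b|,\qquad\forall\,a,b\in\dom(R_T).
\]
\end{theorem}
\begin{proof}
It is enough to prove the second statement, since the first is the case $\Psi=I$. Let $A=\dom(R_T)$ and $\lambda=\frac12\log(p/k)$.

We may assume that $A$ is finite. Indeed, take increasing finite subsets whose union is dense in $A$. The corresponding extensions are $(1+\eta)$-Lipschitz, so a subsequence converges locally uniformly to an extension of $R_T$. The derivatives converge weak$^*$ and take values in a fixed compact convex set. Hence the limit is an $\eta$-gradient.

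\emph{The weights.} Let $y\notin A$ and $r=r(y)=\dist(y,A)$. Choose a radius $\rho\in[\sqrt k\,r,\sqrt p\,r]$ according to the probability $d\rho/(\lambda\rho)$. Then choose $c\in\R^k$ uniformly in the ball of centre $\Psi(y)$ and radius $\rho$. Let $\nu_y$ be the law of $(\rho,c)$, and for $B\subset A$ put
\[
B(\rho,c)=\{a\in A:|\Psi(a)-c|\leq2\rho\},\qquad
\pi_B(y)=\nu_y\{(\rho,c):B(\rho,c)=B\}.
\]
Let $a$ be a point of $A$ nearest to $y$. Almost surely, $|\Psi(a)-c|\leq r+\rho\leq2\rho$ and $\diam B(\rho,c)\leq8\rho\leq8\sqrt p\,r$. So $\pi_B(y)>0$ implies $a\in B$ and, by Lemma~\ref{lem:local},
\begin{equation}\label{eq:17}
|G_B(y)-R_T(a)|\leq|y-a|+|G_B(a)-R_T(a)|\leq17r.
\end{equation}
Define $R=R_T$ on $A$, and
\[
R(y)=\sum_{\emptyset\neq B\subset A}\pi_B(y)G_B(y),\qquad y\notin A.
\]
By~\eqref{eq:17}, $R$ is continuous at the points of $A$.

\emph{Variation of the weights.} Let $v_k$ be the volume of the unit ball of $\R^k$. We have $2v_{k-1}/v_k\leq\sqrt k$. This is an equality for $k=1$. For $k\geq2$, log-convexity of the Gamma function bounds the left side by $\sqrt{2(k+1)/\pi}$.

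Consider two balls of radius $\rho$ whose centres differ by a vector $u$. Integrating along lines parallel to $u$, we see that their symmetric difference has volume at most $2|u|v_{k-1}\rho^{k-1}$. So their uniform densities are at $L^1$ distance at most $\sqrt k\,|u|/\rho$.

For $y,y'\notin A$, the two densities of the radius are at $L^1$ distance at most $\frac2\lambda|\log r(y)-\log r(y')|$. Also, the mean of $\sqrt k/\rho$ under $\nu_y$ is at most $1/(\lambda r(y))$. Therefore
\[
\sum_B|\pi_B(y)-\pi_B(y')|\leq\frac2\lambda\,|\log r(y)-\log r(y')|+\frac{|y-y'|}{\lambda\,r(y)}.
\]
As $r$ is $1$-Lipschitz, the weights are locally Lipschitz outside $A$. At almost every $y$, their derivatives in any unit direction $u$ satisfy
\begin{equation}\label{eq:weights}
\sum_B|\partial_u\pi_B(y)|\leq\frac{3}{\lambda\,r(y)}.
\end{equation}

\emph{The derivative.} The weights add up to one, so for almost every $y$,
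\[
DR(y)u=\sum_B\pi_B(y)DG_B(y)u+\sum_B\partial_u\pi_B(y)\big(G_B(y)-R_T(a)\big).
\]
The matrix $\sum_B\pi_B(y)DG_B(y)$ is a symmetric contraction. If $\pi_B(y)=0$, then $y$ minimizes $\pi_B$ and $\partial_u\pi_B(y)=0$. By~\eqref{eq:17} and~\eqref{eq:weights}, the second sum thus has norm at most $51/\lambda=\eta$.

Finally, $R$ is continuous on $X$ and locally $(1+\eta)$-Lipschitz outside a finite set. It is therefore Lipschitz on $X$, and it is an $\eta$-gradient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
The hypothesis on $q$ implies $p>d$. Multiplying $T$ by a positive constant, we may assume that $T$ is $1$-Lipschitz and $\mu=1/\kappa$. By Lemma~\ref{lem:regular}, $R_T=\theta R_{T'}$, where $T'$ is $p$-cyclically monotone and
\[
\theta=\sqrt{1-1/\kappa}\leq1-1/(2\kappa).
\]
Let $R$ be the extension of $R_{T'}$ given by Theorem~\ref{thm:resolvent}. Since $(2q+3)\eta\leq5q\eta\leq1/(2\kappa)$, Lemma~\ref{lem:almost} shows that $\theta R$ is the reflected resolvent of a $q$-extension of $T$.
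\end{proof}

\begin{remark}
The Lipschitz constant of $\theta R$ is smaller than one. So the extension just obtained is a single-valued, Lipschitz and strongly monotone map, defined on all of $\R^d$.
\end{remark}

\begin{corollary}
The following hold.
\begin{enumerate}
\item Let $T$ be any $p$-cyclically monotone operator in $\R^d$ and let $0<\eps<1$. If $q\leq\eps\log(p/d)/510$, then $\{(x+\eps x^*,x^*+\eps x):(x,x^*)\in T\}$ has a $q$-extension.
\item A $(p,\kappa)$-regular operator with $N\geq2$ points has a $q$-extension if $p\geq Ce^{1020\kappa q}\log N$, whatever the dimension $d$ is.
\end{enumerate}
\end{corollary}
\begin{proof}
The operator in item~1 has reflected resolvent $\theta R_{T'}$, where $\theta=(1-\eps)/(1+\eps)$ and the graph of $T'$ is that of $T$ dilated by $1+\eps$. Apply Theorem~\ref{thm:resolvent} and Lemma~\ref{lem:almost}, noting that $5q\eta\leq\eps$.

By the Johnson--Lindenstrauss lemma~\cite{JL}, any $N$ points of $X$ admit a nonexpansive map into $\R^k$, with $k\leq C\log N$, that shrinks distances by a factor of at most two. Kirszbraun's theorem extends it to a nonexpansive map $\Psi$ on $X$. Item~2 follows by using this $\Psi$ in the previous proof.
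\end{proof}

\section{Examples}
The example for item~2 of Theorem~\ref{thm:main} is a small vector field on a family of periodic curves, with the same circulation along each period. The periods add up to zero, so the curves together bound a surface, on which every extension must have some curl. Two features hide this from short cycles. Following a curve in few steps takes much energy, because the curve is a snowflake. Cancelling the periods takes many different curves, because the periods come from an expander.

\subsection{A snowflake curve}
Fix $K=10^4$, an integer $j\geq0$, and $m=K^{2j}$. For $0\leq l\leq j$, the \emph{intervals of level $l$} are $[iK^{-2l},(i+1)K^{-2l}]$, $i\in\Z$. Let $e_1=(1,0,0)$.

\begin{lemma}\label{lem:curve}
There is a curve $Z:\R\to\R^3$ with the following properties.
\begin{enumerate}
\item $Z(0)=0$ and $Z(t+1)=Z(t)+e_1$. Moreover, $\dist(Z(t),\R e_1)\leq1/8$ and $|Z(t)-Z(\lfloor t\rfloor)|\leq1$.
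\item The endpoints of an interval of level $l$ are mapped to points at distance $K^{-l}$. On each interval of level $j$, $Z$ is affine, with $|Z'|=\sqrt m$.
\item $\min\{|t-s|,\,m|t-s|^2\}\leq C|Z(t)-Z(s)|^2$, for all $s,t\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{spindle} of a segment $[a,b]$ is the double cone
\[
\big\{a+t(b-a)+w\::\:t\in[0,1],\ w\perp b-a,\ |w|\leq\tfrac14|b-a|\min\{t,1-t\}\big\}.
\]
Consider two distinct unit edges of the lattice $\Z^3$. If they share a vertex, their spindles meet only at that vertex. Otherwise, the edges are at distance at least $1$, and their spindles are at distance at least $3/4$.

We first build a self-avoiding lattice path from $0$ to $Ke_1$ with exactly $K^2$ edges. Fix a self-avoiding path with $49995$ edges in $\{0,\dots,224\}^2$, starting at the origin. Begin with the straight path from $0$ to $Ke_1$. For each of the $1000$ even integers $i\in[4000,5998]$, replace the edge $[ie_1,(i+1)e_1]$ by a detour: follow the fixed path in the plane $x_1=i$, cross to the plane $x_1=i+1$, and follow it backwards. The number of edges is now $K+2\cdot1000\cdot49995=K^2$.

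The spindles of the new edges lie in the slab $3999\leq x_1\leq6000$, within distance $318$ of the axis. Hence the spindles of all the edges of the path lie in the spindle of $[0,Ke_1]$.

Start from $Z_0(t)=te_1$. To obtain $Z_{l+1}$, replace each edge of $Z_l$ by a similar copy of this path in the lattice $K^{-l-1}\Z^3$. Run through the copy at constant speed on the same parameter interval, and make the choices periodically. By the properties of spindles and induction, $Z_l$ is a self-avoiding path in $K^{-l}\Z^3$. The curve $Z=Z_j$ maps each interval of level $l$ into the spindle of the corresponding edge of $Z_l$, with the same endpoints. This proves items~1 and~2. It also shows that disjoint intervals of level $l$ have images at distance at least $\frac34K^{-l}$.

For item~3, let $\tau=|t-s|$ and $\Delta=|Z(t)-Z(s)|$.
\begin{itemize}
\item If $\tau>2$, then $\Delta\geq\max\{3/4,\tau-2\}$, so $\tau\leq C\Delta^2$.
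\item If $2/m<\tau\leq2$, choose $1\leq l\leq j$ with $2K^{-2l}<\tau\leq2K^{2-2l}$. Then $\Delta\geq\frac34K^{-l}$, so $\tau\leq4K^2\Delta^2$.
\item Let $\tau\leq2/m$. If the two points lie on the same edge of $Z$ or on consecutive edges, then $\Delta\geq\tau\sqrt{m/2}$. Otherwise $\Delta\geq1/\sqrt m$. In both cases $m\tau^2\leq4\Delta^2$.\qedhere
\end{itemize}
\end{proof}

Along this curve we consider a tangent field and its potential,
\[
W(t)=\frac{1-\cos(2\pi mt)}{m}\,Z'(t),\qquad h(t)=t-\frac{\sin(2\pi mt)}{2\pi m}.
\]
The field $W$ is continuous and $1$-periodic, and it vanishes on $\frac1m\Z$. Also, $|W|\leq2/\sqrt m$ and $h'=\inner{Z'}{W}$.

\begin{lemma}\label{lem:field}
For all $s,t\in\R$, we have $|W(t)-W(s)|\leq C|Z(t)-Z(s)|$ and
\[
\Big|h(t)-h(s)-\Big\langle Z(t)-Z(s),\frac{W(s)+W(t)}2\Big\rangle\Big|\leq C|Z(t)-Z(s)|^2.
\]
\end{lemma}
\begin{proof}
Let $\tau=t-s>0$. Since $W$ is $2\pi\sqrt m$-Lipschitz, its oscillation on $[s,t]$ is at most $2\pi\min\{1/\sqrt m,\sqrt m\,\tau\}$. The square of this number is at most $4\pi^2\min\{\tau,m\tau^2\}$. The left side of the displayed inequality equals
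\[
\Big|\int_s^t\Big\langle Z'(u),W(u)-\frac{W(s)+W(t)}2\Big\rangle du\Big|,
\]
which is at most $2\pi\min\{\tau,m\tau^2\}$. Both claims now follow from Lemma~\ref{lem:curve}, item~3.
\end{proof}

\subsection{A regular operator with no extension of high order}
Let $d\geq3$. There is an absolute constant $c_0\in(0,1]$ with the following property: for each even $n\geq4$, some $3$-regular graph on $n$ vertices has at least $c_0\#S$ edges leaving every set $S$ of at most $n/2$ vertices. For large $n$ see~\cite{Bol}; for the remaining $n$, any connected $3$-regular graph will do.

If $d\geq10$, take such a graph with $n=2\lfloor d/5\rfloor$. If $3\leq d\leq9$, take the graph with two vertices and one edge. In both cases, denote the vertex set by $\mathcal V$, its size by $n$, the edge set by $\mathcal E$ and the degree by $g\in\{1,3\}$. Then $n\geq d/5$, and we may regard $\R^{\mathcal E}\times\R^{\mathcal V}$ as a subspace of $X$. Let $e_v$, $v\in\mathcal V$, be the canonical vectors of the second factor, and let $\Lambda=\Z^{\mathcal E}\times\{0\}$.

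Orient the edges. Let $b_v\in\Lambda$ have entry $1$ on the edges leaving $v$, entry $-1$ on those entering $v$, and $0$ elsewhere. Thus $|b_v|^2=g$ and $\sum_vb_v=0$. If $u:\mathcal V\to\R$ is supported on at most $n/2$ vertices, then expansion of the level sets of $|u|$ gives
\begin{equation}\label{eq:expansion}
\Big\|\sum_vu(v)b_v\Big\|_1=\sum_{vv'\in\mathcal E}|u(v)-u(v')|\geq c_0\sum_v|u(v)|.
\end{equation}

Let $j\geq0$ be the least integer with $m=K^{2j}\geq32(p+1)/n$. Then
\begin{equation}\label{eq:j}
j+1\leq C\log(2+p/d).
\end{equation}
For each $v$, choose a linear map $U_v:\R^3\to X$ that is $\sqrt g$ times an isometry and sends $(1,0,0)$ to $b_v$. Consider the curves
\[
\gamma_{v,\xi}(t)=e_v+\xi+U_vZ(t),\qquad v\in\mathcal V,\ \xi\in\Lambda,
\]
and let $\Gamma$ be their union. Adding an integer multiple of $b_v$ to $\xi$ only shifts the parameter by an integer. Apart from this, \emph{any two of the curves are at distance at least $1/4$}. Indeed, an element of $\Lambda\setminus\Z b_v$ is at distance at least $1/\sqrt2$ from $\R b_v$. So distinct axes $e_v+\xi+\R b_v$ are at least $1/\sqrt2$ apart, while each curve stays within $\sqrt3/8$ of its axis.

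Since $Z$ is injective, we can therefore define $V:\Gamma\to X$ by
\[
V(\gamma_{v,\xi}(t))=U_vW(t).
\]
Note that $|V|\leq4/\sqrt m$ and that $V$ vanishes on each set $e_v+\Lambda$.

\begin{proposition}\label{pro:short}
There is an absolute constant $C_0\geq1$ such that $V$ is $C_0$-Lipschitz and every $p$-cycle in the graph of $V$ satisfies $|\omega(y,w)|\leq C_0E(y)$.
\end{proposition}
\begin{proof}
The Lipschitz bound follows from Lemma~\ref{lem:field} for points on one curve, and from the separation of the curves otherwise.

Take a $p$-cycle and write $E=E(y)$. If $E\geq(p+1)/m$, then
\[
|\omega(y,w)|\leq\frac4{\sqrt m}\sqrt{(p+1)E}\leq4E.
\]
Assume now that $E<(p+1)/m$. A step from $y_i$ to $y_{i+1}$ is called a \emph{jump} if its ends lie on different curves. The number $s$ of jumps satisfies
\[
s\leq16E\leq n/2.
\]
If $s=0$, the claim follows by summing the estimate of Lemma~\ref{lem:field} around the cycle.

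Otherwise, the jumps cut the cycle into $s$ runs, indexed modulo $s$. The $i$-th run lies on a curve $\gamma_{v_i,\xi_i}$, starts at a parameter $t_i$ and ends at a parameter $t_i'$. Put $\ell_i=\lfloor t_i'\rfloor-\lfloor t_i\rfloor$, so that $h(t_i')-h(t_i)=\ell_i+O(1)$. Let $J_i\geq1/4$ be the length of the jump that follows this run. That jump contributes at most $4J_i\leq16J_i^2$, in absolute value, to $\omega$. Using Lemma~\ref{lem:field} along the runs, and $s\leq16E$, we obtain
\begin{equation}\label{eq:runs}
\omega(y,w)=g\sum_{i=1}^s\ell_i+O(E).
\end{equation}

The lattice points $a_i=\xi_i+\lfloor t_i\rfloor b_{v_i}$ and $a_i'=\xi_i+\lfloor t_i'\rfloor b_{v_i}$ are within distance $3$ of the start and the end of the run, respectively. Hence $|a_{i+1}-a_i'|\leq J_i+6\leq25J_i$. Furthermore,
\[
\sum_i\ell_ib_{v_i}=\sum_i(a_i'-a_i)=\sum_i(a_i'-a_{i+1}).
\]
Every integer vector $a$ satisfies $\|a\|_1\leq|a|^2$, so $\|\sum_i\ell_ib_{v_i}\|_1\leq625E$. The function $u(v)=\sum_{i:v_i=v}\ell_i$ is supported on at most $s\leq n/2$ vertices. Thus~\eqref{eq:expansion} gives $|\sum_i\ell_i|\leq625E/c_0$, and the proposition follows from~\eqref{eq:runs}.
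\end{proof}

\begin{proposition}\label{pro:flux}
Let $0<\delta\leq1$. If the operator with reflected resolvent $\delta V$ has a $q$-extension, then $q\leq C(j+1)/\delta$.
\end{proposition}
\begin{proof}
Let $F:X\to X$ be the reflected resolvent of the $q$-extension. It is nonexpansive and equals $\delta V$ on $\Gamma$. Put
\[
\varphi(y,y')=\int_0^1\inner{F(y+t(y'-y))}{y'-y}\,dt,\qquad N=\Big\lfloor\frac{q+1}{K^2+1}\Big\rfloor.
\]
We may assume that $N\geq1$.

Consider a closed polygon with vertices $y_i$ and at most $K^2+1$ sides. Dividing each side into $N$ equal parts gives a polygon with at most $q+1$ vertices and energy $E(y)/N$. By Lemma~\ref{lem:cayley}, the corresponding cycle in the graph of $F$ has $|\omega|\leq E(y)/(4N)$. On a side of length $\ell$, the term of $\omega$ differs from the integral of $F$ by at most $\ell^2/2$. Consequently,
\begin{equation}\label{eq:polygon}
\Big|\sum_i\varphi(y_i,y_{i+1})\Big|\leq\frac{E(y)}N.
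\end{equation}

Fix $v$ and $\xi$. Let $\Phi_l$ be the sum of $\varphi(\gamma_{v,\xi}(s),\gamma_{v,\xi}(t))$ over the $K^{2l}$ intervals $[s,t]\subset[0,1]$ of level $l$. The chords of level $j$ lie in $\Gamma$, so $\Phi_j=g\delta(h(1)-h(0))=g\delta$. A chord of level $l<j$, together with the $K^2$ chords of the next level that replace it, forms a closed polygon of energy $2gK^{-2l}$. By~\eqref{eq:polygon}, $|\Phi_{l+1}-\Phi_l|\leq2g/N$. Therefore
\begin{equation}\label{eq:period}
\varphi(e_v+\xi,e_v+\xi+b_v)=\Phi_0\geq g\delta-\frac{2gj}N.
\end{equation}

For $y,y'\in\bigcup_v(e_v+\Lambda)$, the function $\xi\mapsto\varphi(y+\xi,y'+\xi)$ is bounded on $\Lambda$, because $F$ is nonexpansive and $F(y+\xi)=0$. Let $\bar\varphi(y,y')$ be its value under a fixed translation-invariant mean on the abelian group $\Lambda$. Then $\bar\varphi$ is antisymmetric, is invariant under simultaneous translations by $\Lambda$, and satisfies~\eqref{eq:polygon} and~\eqref{eq:period}. Fix $o\in\mathcal V$ and put $\alpha(u)=\bar\varphi(e_o,e_o+u)$ for $u\in\Lambda$. Note that $\alpha(-u)=-\alpha(u)$.

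Write $b_v=u_{v,1}+\dots+u_{v,g}$ as a sum of signed canonical vectors. Consider the closed polygon that goes from $e_v$ to $e_v+b_v$, then to $e_o+b_v$, then to $e_o$ by the steps $-u_{v,i}$, and back to $e_v$. Its energy is at most $2g+4\leq6g$. The values of $\bar\varphi$ on its second and last sides cancel, by translation invariance. So~\eqref{eq:polygon} and~\eqref{eq:period} give
\[
g\delta\leq\sum_{i=1}^g\alpha(u_{v,i})+\frac{g(2j+6)}N.
\]
Now sum over $v$. Each canonical vector of $\R^{\mathcal E}$ occurs once with each sign, so the terms in $\alpha$ cancel. Hence $N\leq(2j+6)/\delta$, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
Let $\beta=(\kappa-1)/(5\kappa)$ and $\delta=\beta/(5C_0)$, and define $T$ by $R_T=\delta V$. By Proposition~\ref{pro:short}, $R_T$ is $\beta/5$-Lipschitz and its $p$-cycles satisfy
\[
4|\omega(y,w)|+E(w)\leq\Big(\frac{4\beta}5+\frac{\beta^2}{25}\Big)E(y)\leq\beta E(y).
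\]
Since $(1-\beta)^5\geq1-5\beta=1/\kappa$, Lemma~\ref{lem:regular} shows that $T$ is $(p,\kappa)$-regular. By Proposition~\ref{pro:flux} and~\eqref{eq:j}, it has no $q$-extension for $q$ in the stated range.

Finally, take increasing finite subsets of $T$ whose union is dense in $T$. They are all $(p,\kappa)$-regular. If each of them had a $q$-extension, then so would $T$, by Remark~\ref{rem:compact}.
\end{proof}

\begin{remark}
The logarithmic rate in Theorem~\ref{thm:resolvent} is also optimal for $d\geq3$ and $p\geq2d$. Take the operator above with $\kappa=2$, normalize it, and let $T'$ be given by Lemma~\ref{lem:regular}, item~1. If $R_{T'}$ extends to an $\eta$-gradient, then Lemma~\ref{lem:almost} provides a $q$-extension whenever $(2q+3)\eta\leq\sqrt2-1$. Hence $1/\eta\leq C\log(2+p/d)$.
\end{remark}

\subsection{An operator in $\R^2$ with no $2$-extension}
Our last example shows that the bound on $\kappa$ cannot be removed from Theorem~\ref{thm:main} in any dimension $d\geq2$. Given $p\in\N$, consider the following points of $\R^2\subset\R^d$:
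\[
a_i=(i,i^2),\qquad a_i^*=p\,(2i-1,-1),\qquad b^*=(-p,1).
\]
Let $T=\{(a_0,0),(a_0,b^*)\}\cup\{(a_i,a_i^*)\}_{i=1}^{p+1}$.

\begin{proposition}\label{pro:plane}
The operator $T$ is $p$-cyclically monotone and has no $2$-extension. Moreover, for some $\kappa$ depending on $p$ and $d$, there is a $(p,\kappa)$-regular operator in $\R^d$ with no $2$-extension.
\end{proposition}
\begin{proof}
We have
\[
\inner{a_l-a_i}{a_i^*}=-p(l-i)(l-i+1),\qquad\inner{a_l-a_0}{b^*}=l(l-p).
\]
A cyclic sum in which some $a_i$ is repeated splits into two shorter ones, so we may consider only cycles without such repetitions. The only possible positive term is $p+1$, for a step from $a_0$ to $a_{p+1}$. A cycle with this step returns to $a_0$ in at most $p$ further steps. One of them lowers the index by at least two, and contributes at most $-2p$. Hence $T$ is $p$-cyclically monotone.

Suppose that $S$ is a $2$-extension of $T$. We use the argument which shows that such an operator is paramonotone~\cite{HS}. Let $1\leq i\leq p+1$ and assume that $(a_{i-1},0)\in S$. For any $(x,x^*)\in S$, the cycle $(a_i,a_i^*)$, $(a_{i-1},0)$, $(x,x^*)$ has cyclic sum $\inner{a_i-x}{x^*}$, which must be non-positive. By maximal monotonicity, $(a_i,0)\in S$. By induction, $(a_{p+1},0)\in S$. This contradicts monotonicity, because $\inner{a_{p+1}-a_0}{0-b^*}=-(p+1)<0$.

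For $0<\beta<1$, the operator with reflected resolvent $\beta R_T$ is $(p,(1-\beta)^{-5})$-regular, by Lemmas~\ref{lem:cayley} and~\ref{lem:regular}. If all these operators had $2$-extensions, then letting $\beta\to1$ in Remark~\ref{rem:compact} would give a $2$-extension of $T$.
\end{proof}

\end{document}
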